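# An Exact Small-Gain Condition for Stabilizing Infinite Networks of Discrete-Time Linear Subsystems with Unknown Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional methods stabilize an infinite network by making each subsystem input-to-state stable (ISS) and checking a small-gain condition. This paper determines what *any* deterministic method can achieve when the topology is unknown and is restricted only by gain bounds. We consider heterogeneous, uniformly stabilizable discrete-time subsystems on $\ell^2$. Each has at least one input and measures its own state and the neighboring states that act on it. We associate with them an explicit gain operator $\Omega(\lambda)$. If $r(\Omega(\lambda))<1$ for all $|\lambda|\le1$, then local controllers that share only a clock exponentially stabilize every network obeying the bounds. The result is global for linear subsystems and local for polynomial ones. For bounded fan-out, sufficiently accurate noisy data can replace the subsystem models. If the condition fails, there is a collection of subsystems for which every causal controller, even a centralized adaptive one with exact subsystem models, fails to achieve local ISS on some fixed topology obeying the bounds. For linear networks with known topology, the exact condition for uniform stabilizability is instead $|\lambda|^2r(\Omega(\lambda))<1$. In an example, the tolerable coupling strength exceeds that of ISS small-gain design by a factor exponential in the subsystem dimension.

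## 1. Introduction

Traffic systems, power grids and robotic swarms are assembled from components that can be tested individually, while the size and wiring of the assembly may be unknown. A vehicle, for instance, senses the vehicles around it without knowing their identities. Infinite networks are the natural model for guarantees that must not depend on the number of components.

The standard route to such guarantees combines input-to-state stability (Sontag, 1989) with a small-gain theorem (Jiang et al., 1994; Dashkovskiy et al., 2007). For infinite networks with linear gains, the condition is that a gain operator has spectral radius below one (Kawan et al., 2021). This argument uses the topology only through gain bounds. When it fails, the designer cannot tell whether a better local controller, a central coordinator or an online learning algorithm would succeed.

### 1.1 Key Challenges and Recent Studies

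Classical converse results concern dynamic or time-varying uncertainty (Poolla and Ting, 1987; Shamma, 1994; Khong and van der Schaft, 2018). An unknown wiring is static, so a controller may try to learn it. Non-conservative small-gain theorems (Noroozi et al., 2022) characterize the stability of a given network, and do not decide whether one controller can serve all wirings.

An exact criterion therefore needs two ingredients: a design that goes beyond the ISS gains of the subsystems, and a converse that covers learning.

### 1.2 Literature Overview on Data-Driven Control

Controllers for finite-dimensional systems can be computed directly from noisy trajectories (De Persis and Tesi, 2020; van Waarde et al., 2022). Our starting point is the work of Zaker et al. (2026a), who carry this approach to infinite networks of continuous-time polynomial subsystems. Zaker et al. (2026b) treat the linear case. Both papers assume a known topology and give sufficient conditions based on ISS gains. Zaker et al. (2025) allow an unknown topology and give sufficient conditions for safety.

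In online learning, Yu et al. (2023) stabilize finite linear networks with unknown parameters and known topology. Chen and Hazan (2021) show that learning to control a general linear system can have a cost exponential in its dimension. To our knowledge, no earlier work characterizes the subsystems and gain bounds for which an infinite network can be stabilized without its topology.

### 1.3 Our Contributions

All results concern uniformly stabilizable subsystems with at least one input each (Assumption 2.3), and the family of all networks obeying given gain bounds (Definition 2.4).

(i) In discrete time, we give a *pointwise small-gain condition* under which local controllers stabilize the whole family, globally for linear subsystems and locally for polynomial ones (Theorem 3.5). For bounded fan-out, the controllers can be designed from sufficiently accurate noisy data (Corollary 3.6).

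(ii) We prove that the same condition is necessary, among all deterministic causal controllers and even for local ISS (Theorem 4.2). Centralization and online learning thus do not enlarge the set of gain bounds that can be handled.

(iii) For linear subsystems, knowledge of the topology changes the condition by exactly a factor $|\lambda|^2$. In continuous time with instantaneous messages, it changes nothing (Theorem 5.1).

(iv) An example shows that both gaps are unbounded: the one from ISS small-gain design to our condition, and the one from our condition to the known-topology limit (Section 6).

Several tools are borrowed. Rank tests and Bézout identities in two variables come from 2-D systems theory (Bisiacco, 1985). Closed-loop responses with a finite propagation speed appear in Bamieh and Voulgaris (2005) and Wang et al. (2019). Signalling through the plant is classical (Kobayashi et al., 1978), and our encoder is a scale-invariant variant of quantization index modulation (Chen and Wornell, 2001). The converse builds its counterexample in response to the controller, as in Nemirovski and Yudin (1983).

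### 1.4 Organization

Section 2 formulates the problem. Section 3 states the condition and constructs the controllers, and Section 4 proves necessity. Section 5 treats known topology and continuous time. Section 6 presents a case study, and Section 7 concludes.

### 1.5 Notation

We write $|\cdot|$ for Euclidean and $\ell^2$ norms, $\|\cdot\|$ for the induced norms, and $\|d\|_\infty=\sup_t|d(t)|$. For a nonnegative, possibly infinite matrix, $\|\cdot\|_{1,1}$ is the supremum of its column sums and $r(\cdot)$ is its spectral radius on $\ell^1$. The pseudoinverse of $B$ is $B^\dagger$, and $v^*$ is the conjugate transpose of $v$. The closed complex unit disk is $\mathbb D$. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Inequalities between vectors are componentwise.

## 2. Problem Description

### 2.1 Subsystem Description

**Definition 2.1.** For $i\in\mathbb N^+$, a *subsystem* is given by

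$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+D_iw_i(t)+h_i(x_i(t),u_i(t))+d_i(t). \tag{2.1}$$

Here $x_i\in\mathbb R^n$ is the state, $u_i$ is the control input and $d_i$ is a disturbance. The vector $w_i=(w_{i1},\dots,w_{ik_i})$ collects the signals $w_{ik}\in\mathbb R^n$ at $k_i\ge0$ *ports*. For a constant $c_h>0$ independent of $i$,

$$|h_i(x_i,u_i)|\le c_h|(x_i,u_i)|^2\quad\text{whenever }|(x_i,u_i)|\le1. \tag{2.2}$$

The subsystem is *linear* if $h_i=0$.

Condition (2.2) holds for the higher-order terms of polynomial dynamics with uniformly bounded degrees and coefficients. The following quantity will replace the ISS gain.

**Definition 2.2.** The *pointwise gain* of a pair $(A,B)$ at $\lambda\in\mathbb D$ is

$$g(A,B;\lambda)=\sup\{|v|:\ v\in\mathbb C^{1\times n},\ vB=0,\ |v(I-\lambda A)|\le1\}. \tag{2.3}$$

It is computed by one singular value decomposition and is related to the distance to uncontrollability (Eising, 1984). By the Hautus test, it is finite on $\mathbb D$ exactly when $(A,B)$ is stabilizable.

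**Assumption 2.3.** There is a finite or countable set of *classes*. Each class $a$ has a nonempty compact set $\mathcal S_a\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m_a}$ with $m_a\ge1$. There is a constant $c_0$ such that, for every $a$ and every $(A,B)\in\mathcal S_a$, the matrix $B$ is injective and

$$\|A\|,\ \|B\|,\ \|B^\dagger\|,\ \sup_{\lambda\in\mathbb D}g(A,B;\lambda)\ \le\ c_0 .$$

### 2.2 Infinite Networks

Fix a nonnegative matrix $\Theta=(\theta_{ab})$, indexed by the classes, with $\|\Theta\|_{1,1}<\infty$.

**Definition 2.4.** An *inventory* is a sequence of subsystems with class labels $a(i)$ such that $(A_i,B_i)\in\mathcal S_{a(i)}$. A *wiring* assigns to every port $(i,k)$ a source $j\ne i$ and imposes $w_{ik}=x_j$. An inventory and a wiring form a *network*. Set

$$(Dx)_i=D_iw_i,\qquad E_a(x)=\sum_{i:\,a(i)=a}|x_i|^2 .$$

The network and its wiring are *admissible* if

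$$E(Dx)\le\Theta E(x)\qquad\text{for all }x\in\ell^2. \tag{2.4}$$

For a network, $A$ and $B$ denote the block-diagonal operators formed from $A_i$ and $B_i$. Admissibility gives $\|D\|^2\le\|\Theta\|_{1,1}$, so (2.1) is well posed for states, inputs and disturbances in $\ell^2$.

**Remark 2.5.** Suppose that $\|D_i\|\le\varkappa_a$ in class $a$, and that a subsystem of class $b$ feeds at most $\nu_{ab}$ ports in class $a$. Then (2.4) holds with $\theta_{ab}=\varkappa_a^2\nu_{ab}$. Giving each subsystem its own class recovers the coupling bounds of Zaker et al. (2026a). The admissible family does not fix how many subsystems belong to a class, which expresses that the size of the network is unknown.

### 2.3 Controllers and the ISS Property

A *controller* is any sequence of maps that determine $u(t)\in\ell^2$ from $(x(s),w(s))_{s\le t}$. It may depend on the whole inventory, but not on the wiring. No continuity or memory bound is imposed.

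A controller is *local* if $u_i(t)$ is determined by $t$, $(A_i,B_i,D_i)$ and $(x_i(s),w_i(s))_{s\le t}$, through a rule that depends only on the sets $\mathcal S_a$ and on $\Theta$.

**Definition 2.6.** A closed-loop network is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with

$$|x(t)|+|u(t)|\le\beta(|x(0)|,t)+\gamma(\|d\|_\infty),\qquad t\ge0. \tag{2.5}$$

It is *exponentially ISS* if $\gamma$ is linear and $\beta(s,t)=M\rho^ts$ with $\rho<1$. Either property is *local* if (2.5) is required only for sufficiently small $|x(0)|$ and $\|d\|_\infty$.

For $d=0$, (2.5) gives the usual estimate of uniform global asymptotic stability.

> **Problem 2.7.** Characterize the sets $\mathcal S_a$ and the matrices $\Theta$ for which every inventory admits one controller that stabilizes all of its admissible wirings. Whenever such controllers exist, design them locally from noisy subsystem data.

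## 3. Local Design under a Pointwise Small-Gain Condition

Assumption 2.3 is in force from now on. Define

$$g_a(\lambda)=\max_{(A,B)\in\mathcal S_a}g(A,B;\lambda),\qquad \Omega(\lambda)=\big(g_a(\lambda)^2\theta_{ab}\big)_{a,b}.$$

The maximum is attained because the feasible triples $(A,B,v)$ form a compact set. The *pointwise small-gain condition* is

$$r(\Omega(\lambda))<1\qquad\text{for every }\lambda\in\mathbb D. \tag{3.1}$$

Our main result combines Theorems 3.5 and 4.2 below.

**Theorem 3.1.** *Under Assumption 2.3, the following statements are equivalent.*

1. *Condition (3.1) holds.*
2. *Every inventory admits a controller under which each of its admissible wirings is locally ISS.*
3. *Every linear inventory admits a controller under which each of its admissible wirings is ISS.*
4. *One local controller makes all admissible networks locally exponentially ISS and all admissible linear networks exponentially ISS, with constants independent of the network.*

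**Remark 3.2.** If $A+BK$ is Schur and $vB=0$, then $v=v(I-\lambda A)(I-\lambda(A+BK))^{-1}$. Hence $g(A,B;\lambda)$ is at most the $\ell^2$-gain from an additive disturbance to the state under $u=Kx$. Every small-gain condition built from such gains therefore implies (3.1).

### 3.1 Composition of the Pointwise Solutions

A *multiplier* is a bounded map $L$ from $\bigcup_a\mathcal S_a$ to $\mathbb C^{n\times n}$. It acts on a network by $(Lx)_i=L(A_i,B_i)x_i$. Examples are $A$ and the orthogonal projection $\Pi=BB^\dagger$. A *word of degree $k$* is a product

$$\omega=L_kDL_{k-1}D\cdots L_1DL_0 \tag{3.2}$$

with multipliers $L_0,\dots,L_k$. It is *real* if they are real. A word of degree $k$ can be evaluated by passing vectors along the links $k$ times, without knowing the wiring.

We use the following theorem of Allan (1967) and Shubin (1979).

> *Let $\mathcal E,\mathcal F$ be complex Banach spaces, and let $\Phi$ be a holomorphic function on an open disk with values in the bounded operators from $\mathcal E$ to $\mathcal F$. If every $\Phi(\lambda)$ has a bounded right inverse, then $\Phi$ has a holomorphic right inverse.*

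**Lemma 3.3.** *Let (3.1) hold. There are $H\in\mathbb N^+$ and finite lists $\mathcal U_0,\dots,\mathcal U_{H-1}$ of real words, those in $\mathcal U_t$ having degree at most $t$, with the following property. In every admissible linear network with $d=0$, the inputs*

$$u(t)=B^\dagger\sum_{\omega\in\mathcal U_t}\omega y,\qquad y=(A+D)x(0), \tag{3.3}$$

*give $|x(H)|\le|x(0)|/4$.*

**Proof.** Regard a sum of words as an operator-valued function on the set of admissible linear networks. Its norm is the supremum of its operator norms over this set. Let $\mathcal W_k$ be the closed span of the words of degree $k$. The formal series

$$X=\sum_{k\ge0}\mu^kX_k,\qquad X_k\in\mathcal W_k,\qquad \|X\|:=\sum_k\|X_k\|<\infty,$$

form a unital Banach algebra $\mathfrak B$. Define $\Phi(\lambda):\mathfrak B^2\to\mathfrak B$ by

$$\Phi(\lambda)(X,U)=(I-\lambda A-\mu D)X-\Pi U .$$

*Step 1: a right inverse at each $\lambda\in\mathbb D$.* Let $R$ be the multiplier $\big((I-\Pi)(I-\lambda A)\big)^\dagger$. By (2.3),

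$$(I-\Pi)(I-\lambda A)R=I-\Pi,$$

and the blocks of $R$ in class $a$ have norm at most $g_a(\lambda)$. Since $D$ is real, (2.4) also holds for complex $x$. Thus $E(RDx)\le\Omega(\lambda)E(x)$, and

$$\|(RD)^k\|^2\le\|\Omega(\lambda)^k\|_{1,1}.$$

By (3.1), the series $X^\circ=\sum_k\mu^k(RD)^kR$ belongs to $\mathfrak B$. It satisfies $X^\circ=R(I+\mu DX^\circ)$. Consequently,

$$U^\circ:=(I-\lambda A-\mu D)X^\circ-I$$

satisfies $(I-\Pi)U^\circ=0$. Hence $Y\mapsto(X^\circ Y,U^\circ Y)$ is a bounded right inverse of $\Phi(\lambda)$.

*Step 2: a holomorphic solution.* Right invertibility is an open property, so it holds on a disk of radius greater than one. Applying a holomorphic right inverse to $I\in\mathfrak B$ yields $X_{jk},U_{jk}\in\mathcal W_k$, with summable norms, such that

$$(I-\lambda A-\mu D)\sum_{j,k}\lambda^j\mu^kX_{jk}=I+\Pi\sum_{j,k}\lambda^j\mu^kU_{jk}.$$

Put $X[t]=\sum_{j+k=t}X_{jk}$ and define $U[t]$ likewise. Comparing terms of total degree $t$ gives

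$$X[0]=I+\Pi U[0],\qquad X[t]=(A+D)X[t-1]+\Pi U[t]\quad(t\ge1).$$

Moreover, $\|X[t]\|\to0$ and $U[t]\in\mathcal W_0+\dots+\mathcal W_t$.

*Step 3: a finite real design.* The inputs $u(t)=B^\dagger U[t]y$ produce $x(t+1)=X[t]y$. Choose $H$ with $\|X[H-1]\|\,\|A+D\|\le1/8$. For $t<H$, approximate $U[t]$ by a finite sum of words of degree at most $t$, closely enough that the map $x(0)\mapsto x(H)$ has norm at most $1/4$.

Finally, take real parts. This preserves the bound because $A,B,D$ are real. The real part of a word is a finite sum of real words of the same degree. ∎

To implement (3.3), keep one register $\xi^\omega$ for each word (3.2) in the lists, with

$$\xi^\omega(0)=L_0y,\qquad \xi^\omega(t)=\begin{cases}L_tD\xi^\omega(t-1),&1\le t\le k,\\ \xi^\omega(t-1),&t>k.\end{cases} \tag{3.4}$$

Then $u(t)=B^\dagger\sum_{\omega\in\mathcal U_t}\xi^\omega(t)$.

Let $\xi_i\in\mathbb R^q$ collect the registers at subsystem $i$. This subsystem knows $y_i=A_ix_i(0)+D_iw_i(0)$ at time zero. At time $t$, it needs only the registers that its sources held at time $t-1$. Restarting every $H$ steps thus gives a linear protocol with one message per link and step.

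### 3.2 Embedding the Messages in the States

No separate channel is needed, because a subsystem can encode its registers by slightly changing the norm of its next state.

**Lemma 3.4.** *For $q\in\mathbb N^+$ and $\delta\in(0,1]$, there is a Lipschitz map $\Gamma:\mathbb R^n\to\mathbb R^q$ with $\Gamma(0)=0$ and the following property. For all $p\in\mathbb R^n$, $\xi\in\mathbb R^q$ and unit vectors $b\in\mathbb R^n$, some $e\in\mathbb Rb$ satisfies*

$$|e|\le\delta(|p|+|\xi|),\qquad|\Gamma(p+e)-\xi|\le\delta(|p|+|\xi|).$$

**Proof.** Let $\tau=\frac12\ln(1+3\delta^2/16)$. Choose a Lipschitz $\tau$-periodic curve $\varphi:\mathbb R\to\mathbb R^q$ that passes within $\delta/4$ of every point of the ball of radius $2/\delta$. Set $\Gamma(0)=0$ and

$$\Gamma(x)=|x|\,\varphi(\ln|x|).$$

This map has Lipschitz constant at most $\sup|\varphi|+\operatorname{Lip}\varphi$.

Put $s=|p|+|\xi|$. If $s=0$, take $e=0$. Otherwise, change the sign of $b$ if necessary so that $b^\top p\ge0$. As $c$ increases from $\delta s/2$ to $\delta s$, the norm $|p+cb|$ increases from some $\varrho_0\ge\delta s/2$ to some $\varrho_1\le2s$. We have

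$$\varrho_1^2-\varrho_0^2\ge\tfrac34\delta^2s^2\ge\tfrac3{16}\delta^2\varrho_0^2,$$

so $\varrho_1\ge\exp(\tau)\varrho_0$. Since $|\xi/\varrho_0|\le2/\delta$, some $c$ in this interval gives a norm $\varrho\in[\varrho_0,\exp(\tau)\varrho_0]$ with $|\varphi(\ln\varrho)-\xi/\varrho_0|\le\delta/4$. For $e=cb$,

$$|\Gamma(p+e)-\xi|\le\varrho\delta/4+(\exp(\tau)-1)|\xi|\le\delta s.\qquad∎$$

Algorithm 1 gives the resulting controller. It is written for an estimated model, so that it also covers the data-driven case.

---

**Algorithm 1.** Local controller of subsystem $i$

**Require:** a model $(\hat A_i,\hat B_i,\hat D_i)$ with $(\hat A_i,\hat B_i)\in\mathcal S_{a(i)}$, the lists $\mathcal U_t$ and the map $\Gamma$. All multipliers are evaluated at $(\hat A_i,\hat B_i)$.

At step $t\in\{0,\dots,H-1\}$ of each period:

1. If $t=0$, initialize the registers by (3.4) with $y_i=\hat A_ix_i+\hat D_iw_i$.
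2. If $t>0$, update them by (3.4), using $\hat D_i$ and taking $\Gamma(w_{ik})$ as the previous registers of the source at port $k$.
3. Set $v_i=\Pi\sum_{\omega\in\mathcal U_t}\xi_i^\omega$ and $p_i=\hat A_ix_i+\hat D_iw_i+v_i$.
4. Apply Lemma 3.4 to $p_i$, $\xi_i$ and a unit vector in the range of $\hat B_i$, obtaining $e_i$.
5. Apply $u_i=\hat B_i^\dagger(v_i+e_i)$.

---

Let $\hat A,\hat B,\hat D$ be the operators formed from the estimates and the actual wiring.

**Theorem 3.5.** *Let Assumption 2.3 and (3.1) hold. There are $\delta,\epsilon>0$, depending only on the sets $\mathcal S_a$ and on $\Theta$, with the following property. If the network is admissible and*

$$\|\hat A-A\|,\ \|\hat B-B\|,\ \|\hat D-D\|\le\epsilon, \tag{3.5}$$

*then Algorithm 1 makes it locally exponentially ISS. If $|h_i(x_i,u_i)|\le\epsilon|(x_i,u_i)|$ everywhere for all $i$, and in particular if the network is linear, it is exponentially ISS. The constants are independent of the network.*

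**Proof.** The linear network $(\hat A,\hat B,D)$ is admissible, so Lemma 3.3 applies to it. We treat the closed loop as a perturbation of that network under (3.3) and (3.4).

Let $\delta,\epsilon\le1$, and let $\ell_\delta\ge1$ be a Lipschitz constant of $\Gamma$. Below, $C$ denotes constants independent of $\delta$, $\epsilon$ and the network. Put $\zeta(t)=|x(t)|+|\xi(t)|$, and suppose first that

$$|h(x(t),u(t))|\le\epsilon|(x(t),u(t))| \tag{3.6}$$

along the trajectory. Summing the squared subsystem estimates gives $|p|+|u|\le C\zeta$ and $|e|\le C\delta\zeta$. By (3.5) and (3.6),

$$x(t+1)=p(t)+e(t)+\tilde d(t),\qquad|\tilde d(t)|\le|d(t)|+C\epsilon\zeta(t).$$

Lemma 3.4 then yields

$$\big|\big(\Gamma(x_j(t+1))\big)_j-\xi(t)\big|\le C\delta\zeta(t)+\ell_\delta|\tilde d(t)|.$$

All ports fed by a subsystem $j$ decode the same value. The decoding error therefore enters the register update through the bounded operator $\hat D$.

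It follows that $(x,\xi)$ obeys the nominal linear equations up to errors of norm at most

$$\eta\,\zeta(t)+C\ell_\delta\|d\|_\infty,\qquad\eta=C(\delta+\ell_\delta\epsilon).$$

The error in $\xi(0)$ is at most $\eta|x(0)|$. If $\eta\le1$, iteration over one period gives $\zeta(t)\le C(|x(0)|+\ell_\delta\|d\|_\infty)$ for $t<H$, and hence

$$|x(H)|\le\left(\tfrac14+C\eta\right)|x(0)|+C\ell_\delta\|d\|_\infty .$$

Choose first $\delta$ and then $\epsilon$ so that $\eta\le1$ and the first coefficient is at most $1/2$. Iteration over the periods gives

$$|x(t)|+|u(t)|\le C\,2^{-t/H}|x(0)|+C\ell_\delta\|d\|_\infty. \tag{3.7}$$

This proves the global statement.

In general, (3.6) holds whenever $|(x,u)|\le\min\{1,\epsilon/c_h\}$, by (2.2). The bound (3.7) at time $t$ uses (3.6) only at earlier times. If $|x(0)|$ and $\|d\|_\infty$ are small enough, induction on $t$ therefore proves both for all times. ∎

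### 3.3 Design from Noisy Data

Suppose that $A_i,B_i,D_i$ are unknown and only the class of subsystem $i$ is known. One trajectory of this subsystem gives data matrices satisfying

$$\mathbf X_i^+=[A_i\ B_i\ D_i]\,\mathbf Q_i+\Delta_i,\qquad\mathbf Q_i=[\mathbf X_i^\top\ \mathbf U_i^\top\ \mathbf W_i^\top]^\top .$$

The residual $\Delta_i$ contains the disturbance and the higher-order terms. As in Zaker et al. (2026a), we assume $\Delta_i\Delta_i^\top\preceq\Lambda_i\Lambda_i^\top$ for a known $\Lambda_i$. Recording $\mathbf W_i$ does not require the identities of the sources.

**Corollary 3.6.** *Let Assumption 2.3 and (3.1) hold, and consider an admissible network in which every subsystem feeds at most $\nu\ge1$ ports. Suppose that every $\mathbf Q_i$ has full row rank and*

$$2\sqrt\nu\,\|\Lambda_i\|\le\epsilon\,\sigma_{\min}(\mathbf Q_i).$$

*Let each subsystem run Algorithm 1 with any model that is consistent with its data and has $(\hat A_i,\hat B_i)\in\mathcal S_{a(i)}$. Then the conclusions of Theorem 3.5 hold.*

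**Proof.** Such a model exists, since the true one qualifies. Two consistent models differ in norm by at most $2\|\Lambda_i\|/\sigma_{\min}(\mathbf Q_i)\le\epsilon/\sqrt\nu$. Since $\sum_i|w_i|^2\le\nu|x|^2$, condition (3.5) follows. ∎

## 4. Necessity of the Condition

We first turn a violation of (3.1) into a layered network carrying linear functionals on which the inputs have no direct effect. Admissibility of a finite network is again defined by (2.4).

**Lemma 4.1.** *Let $\lambda\in\mathbb D$ and $r(\Omega(\lambda))=1$. For every $N$, there is a finite admissible linear network with layers $0,\dots,N$, in which layer $0$ has no ports and every subsystem of layer $k+1$ has one port for each subsystem of layer $k$. There are also complex rows $f_k$, supported on layer $k$, such that*

$$f_kB=0\quad(k\le N),\qquad f_k(I-\lambda A)=f_{k+1}D\quad(k<N), \tag{4.1}$$

*with $|f_0|=1$ and $\max_k|f_k|\le\exp(o(N))$.*

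**Proof.** We omit the argument $\lambda$. Classes with $g_a=0$ give zero rows of $\Omega$ and can be deleted without changing $r(\Omega)$. For each remaining class, choose $(A_a,B_a)\in\mathcal S_a$ and a row $v_a$ with

$$v_aB_a=0,\qquad|v_a|=g_a,\qquad|z_a|=1,\quad\text{where }z_a:=v_a(I-\lambda A_a).$$

In particular, $(1+c_0)^{-1}\le g_a\le c_0$.

*Amplitudes.* Since $\|\Omega^N\|_{1,1}\ge1$, there are a finite principal submatrix $\bar\Omega$ and a coordinate vector $p^0$ with $Z:=\mathbf 1^\top\bar\Omega^Np^0\ge1/2$. Put

$$p^k=\bar\Omega^kp^0,\qquad q^k=\mathbf 1^\top\bar\Omega^{N-k}.$$

Then $q^kp^k=Z$ for all $k$. For each class $a$ with $p^k_a>0$, layer $k$ contains two copies of $(A_a,B_a)$, with joint state $x_{k,a}\in\mathbb R^{2n}$.

*Couplings.* Set

$$\bar v_a=\tfrac1{\sqrt2}(v_a,\ \mathrm i\,v_a),\qquad\bar z_a=\tfrac1{\sqrt2}(z_a,\ \mathrm i\,z_a),\qquad P_{ab}=\frac2{g_a}\operatorname{Re}(\bar v_a^*\bar z_b).$$

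Here the bar denotes doubling, not conjugation. We have $\bar v_a\bar v_a^\top=\bar z_a\bar z_a^\top=0$, so the real and imaginary parts of each of these rows are orthogonal and of equal norm. Hence

$$\|P_{ab}\|=1,\qquad\bar v_aP_{ab}=g_a\bar z_b .$$

Let the coupling term of the pair $(k+1,a)$ be

$$\sum_bc^k_{ab}P_{ab}x_{k,b},\qquad c^k_{ab}=g_a\theta_{ab}\sqrt{p^k_b/p^{k+1}_a}.$$

Since $p_a^{k+1}=g_a^2\sum_b\theta_{ab}p_b^k$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_bc^k_{ab}P_{ab}x_{k,b}\Big|^2\le\sum_b\theta_{ab}|x_{k,b}|^2. \tag{4.2}$$

Summing over $k$ proves admissibility.

*Functionals.* Let $f_k$ have the blocks $q^k_a\sqrt{p^k_a}\,\bar v_a$. Then $f_kB=0$. The block of $f_{k+1}D$ at the pair $(k,b)$ is

$$\sum_aq_a^{k+1}g_a^2\theta_{ab}\sqrt{p_b^k}\,\bar z_b=q_b^k\sqrt{p_b^k}\,\bar z_b,$$

which is the corresponding block of $f_k(I-\lambda A)$. Finally,

$$|f_0|\ge\frac Z{1+c_0},\qquad|f_k|^2\le c_0^2\,Z\,\|\Omega^{N-k}\|_{1,1}.$$

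Since $Z\ge1/2$ and $r(\Omega)=1$, dividing all rows by $|f_0|$ gives the claim. ∎

The next proof places each layer among subsystems that the controller has not yet excited above the noise level. Such subsystems always exist, because the input lies in $\ell^2$.

**Theorem 4.2.** *Let Assumption 2.3 hold and let (3.1) fail. There is a sequence $(a(i),A_i,B_i,D_i)_{i\in\mathbb N^+}$ with $(A_i,B_i)\in\mathcal S_{a(i)}$ and the following property. For every choice of $h_i$ satisfying (2.2) and every controller, some admissible wiring gives a closed loop that is not locally ISS.*

**Proof.** Fix $\lambda\in\mathbb D$ with $r(\Omega(\lambda))\ge1$. Scaling $\Theta$ down only shrinks the admissible family, so we may assume $r(\Omega(\lambda))=1$.

*Step 1: a conserved quantity.* In the network of Lemma 4.1, put $\psi_j=\sum_{k\le j}\lambda^{j-k}f_k$. Using (4.1) and $f_0D=0$, we obtain

$$\psi_{j+1}B=0,\qquad\psi_{j+1}(A+D)=\psi_j+f_{j+1}A. \tag{4.3}$$

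Thus one step of the linear dynamics gives $\psi_{j+1}x(t+1)=\psi_jx(t)$ for every input, provided that layer $j+1$ has zero state at time $t$.

Fix $T\in\mathbb N^+$. If $N$ is a sufficiently large multiple of $T$, some $j\le N-T$ satisfies $|\psi_{j+T}|\le2|\psi_j|$ and $\psi_j\ne0$. Otherwise, induction from $|\psi_0|=1$ would give $|\psi_N|\ge2^{N/T}$, whereas $|\psi_N|^2\le\sum_k|f_k|^2\le\exp(o(N))$.

Call this network $\mathcal G_T$, and rescale the rows so that $|\psi_j|=1$. There is a real unit vector $x_T$, supported on layers $0,\dots,j$, with $|\psi_jx_T|\ge1/\sqrt2$.

*Step 2: the inventory.* Take infinitely many copies of every subsystem that occurs in some $\mathcal G_T$, and infinitely many subsystems without ports from every class. This collection is countable. Each port has an *intended class*, namely that of its source in $\mathcal G_T$. Enumerate the ports, and fix the functions $h_i$ and a controller.

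*Step 3: the wiring.* We create the links gradually, maintaining a finite set $S$ that is initially empty. It contains both ends of every existing link and every subsystem whose state has been nonzero during the construction. Subsystems outside $S$ are called *fresh*.

Enumerate the quadruples $(T,J,\varrho,\varepsilon)$ with $T,J,1/\varrho,1/\varepsilon\in\mathbb N^+$. For each quadruple in turn, run the controller from time zero as follows.

(a) Select fresh subsystems forming $J$ disjoint copies of layers $0,\dots,j$ of $\mathcal G_T$. Link them accordingly and add them to $S$. Let $x(0)$ equal $\varrho J^{-1/2}x_T$ on each copy and zero elsewhere.

(b) For $t=0,\dots,T-1$, perform these operations in order.

- Extend each copy by a fresh layer $j+t+1$, link it, and add it to $S$.
- Present $x(t)$ and $w(t)$ to the controller, with zero on every unlinked port, and obtain $u(t)$.
- Compute the undisturbed next state $\tilde x\in\ell^2$. Enlarge $S$ to a finite set outside which $\tilde x$ has norm at most $\varepsilon$.
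- Set $d(t)=0$ on $S$ and $d(t)=-\tilde x$ outside $S$.

(c) Link the first unlinked port to a fresh subsystem without ports from its intended class. Add both ends to $S$.

Since there are infinitely many runs, every port is eventually linked. This defines one fixed wiring.

The wiring is admissible. Indeed, every subsystem feeds either the next layer of one copy, or one port linked in (c), or nothing. Every subsystem with ports either belongs to a copy or has all its ports linked in (c). The bound (4.2) covers both cases, and summing it over the disjoint sets of sources gives (2.4).

Moreover, a link is created only when its source has had zero state at every earlier presentation to the controller. The zeros presented on unlinked ports therefore agree with the final wiring. Each run is thus a trajectory of the final closed loop, with $|x(0)|=\varrho$ and $\|d\|_\infty\le\varepsilon$ when $d$ is extended by zero.

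*Step 4: the contradiction.* For one run, define

$$\Psi(t)=J^{-1/2}\sum_{\text{copies}}\psi_{j+t}\,x(t).$$

Then $|\Psi(0)|\ge\varrho/\sqrt2$ and $|\Psi(T)|\le2|x(T)|$. At time $t$, layer $j+t+1$ has zero state, and the disturbance vanishes on all layers placed so far. If $|(x(t),u(t))|\le1$, then (4.3) and (2.2) give

$$|\Psi(t+1)-\Psi(t)|\le C_TJ^{-1/2}\sum_i|h_i(x_i(t),u_i(t))|\le C_Tc_hJ^{-1/2},$$

where $C_T=\max_k|\psi_k|$. Provided that $|(x(t),u(t))|\le1$ for all $t<T$, we conclude that

$$\varrho/\sqrt2\le2|x(T)|+TC_Tc_hJ^{-1/2}. \tag{4.4}$$

Suppose that the closed loop is locally ISS. Choose $\varrho$ and then $\varepsilon$ within the range of (2.5), with $\beta(\varrho,0)\le1/2$ and $\gamma(\varepsilon)\le\varrho/10$. The proviso of (4.4) then holds. Next choose $T$ with $\beta(\varrho,T)\le\varrho/10$, and $J$ with $TC_Tc_hJ^{-1/2}\le\varrho/10$. The corresponding run gives $\varrho/\sqrt2\le\varrho/2$, a contradiction. ∎

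**Proof of Theorem 3.1.** Theorem 3.5 with exact models shows that statement 1 implies statement 4, which implies statements 2 and 3. By Theorem 4.2 with $h_i=0$, each of statements 2 and 3 implies statement 1. ∎

**Remark 4.3.** With a single class, the wiring above has fan-in and fan-out at most two, so the obstruction does not come from dense coupling. It also persists however stabilizing the higher-order terms are. The disturbance is arbitrarily small, but the proof needs it: with $d=0$, a centralized controller of a linear network could make all states distinct and read the wiring from the ports.

## 5. Known Topology and Continuous Time

Call a family of linear networks *uniformly stabilizable with known topology* if there is $\beta\in\mathcal{KL}$ such that, in each network with $d=0$ and from each initial state, some input achieves $|x(t)|\le\beta(|x(0)|,t)$.

For continuous-time subsystems $\dot x_i=A_ix_i+B_iu_i+D_iw_i+d_i$, replace $I-\lambda A$ by $sI-A$ and $\mathbb D$ by $\{\operatorname{Re}s\ge0\}$ in Definition 2.2 and Assumption 2.3. Denote the resulting gain operator by $\Omega_c(s)$.

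**Theorem 5.1.** *Let the appropriate version of Assumption 2.3 hold.*

*(a) The admissible discrete-time linear networks are uniformly stabilizable with known topology if and only if*

$$|\lambda|^2\,r(\Omega(\lambda))<1\qquad\text{for every }\lambda\in\mathbb D. \tag{5.1}$$

*(b) The admissible continuous-time linear networks are uniformly stabilizable with known topology if and only if $r(\Omega_c(s))<1$ whenever $\operatorname{Re}s\ge0$. In that case, one linear periodic protocol makes all of them exponentially ISS without knowing the wiring. It uses finitely many instantaneous message rounds along the links per period.*

**Proof.** *Sufficiency.* In (a), set $G=A+\mu D\in\mathfrak B$. Step 1 of Lemma 3.3, with $\lambda D$ in place of $D$, shows that

$$(X,U)\mapsto(I-\lambda G)X-\Pi U \tag{5.2}$$

is right invertible for every $\lambda\in\mathbb D$.

In (b), the same step shows that $(X,U)\mapsto(sI-A-\mu D)X-\Pi U$ is right invertible for $\operatorname{Re}s\ge0$. This also holds for large $|s|$. The exceptional set is therefore a compact subset of the open left half-plane, and lies in $\{|s+c|<c\}$ for some $c>0$. Set $G=I+(A+\mu D)/c$. The substitution $\lambda=c/(s+c)$ again shows that (5.2) is right invertible on $\mathbb D$, the point $\lambda=0$ being trivial.

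In both cases, apply a holomorphic right inverse of (5.2) to $I$, and let $X_j,U_j$ be the Taylor coefficients in $\lambda$. Evaluate at $\mu=1$, take real parts, and put $Y_0=I$, $Y_{j+1}=X_jG$ and $V_j=U_jG$. Then

$$Y_{j+1}=GY_j+\Pi V_j,$$

and $Y_j,V_j\to0$ uniformly over the networks. In (a), the input $u(t)=B^\dagger V_tx(0)$ gives $x(t)=Y_tx(0)$, as required.

In (b), let $\pi_j(t)=\exp(-ct)(ct)^j/j!$. Differentiation shows that

$$x(t)=\sum_j\pi_j(t)Y_jx(0),\qquad u(t)=cB^\dagger\sum_j\pi_j(t)V_jx(0)$$

solve the network equation with $d=0$, and $\sum_j\pi_j(t)\|Y_j\|\to0$. Choose a period over which the state contracts by $1/4$. Truncating the input series and approximating its coefficients by finite sums of real words preserves contraction by $1/2$. These words can be evaluated by finitely many message rounds at the start of the period. Repetition gives exponential ISS.

*Necessity.* Suppose that (5.1) fails at $\lambda$, so $\lambda\ne0$. Apply Lemma 4.1 to $\Theta/r(\Omega(\lambda))\le|\lambda|^2\Theta$. Multiply the couplings by $1/|\lambda|$ and each $f_k$ by $(|\lambda|/\lambda)^k$. The resulting network, completed by subsystems without ports, is admissible for $\Theta$, and

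$$f_k(I-\lambda A)=\lambda f_{k+1}D\qquad(k<N).$$

For $\vartheta\in(0,1)$, the row $f=\sum_k\vartheta^kf_k$ satisfies $fB=0$, $|f|\ge1$ and

$$|f(I-\lambda(A+D))|\le(1+c_0)\big((1-\vartheta)|f|+\vartheta^N|f_N|\big).$$

Take $\vartheta$ close to one and then $N$ large. For any $\varepsilon>0$, we obtain a unit row $f$ with $fB=0$ and $|f(I-\lambda(A+D))|\le\varepsilon$.

Consequently, $|fx(t)-\lambda fx(t+1)|\le\varepsilon|x(t)|$ for every input. Choose a real unit vector $x(0)$ with $|fx(0)|\ge1/\sqrt2$. Uniform stabilizability would give

$$1/\sqrt2\le\beta(1,T)+T\varepsilon\,\beta(1,0)\qquad\text{for all }T\text{ and }\varepsilon, \tag{5.3}$$

which is impossible.

In (b), suppose that $r(\Omega_c(s))\ge1$, and scale $\Theta$ so that equality holds. The proof of Lemma 4.1 applies with $sI-A$ in place of $I-\lambda A$ and with $g_a\ge(|s|+c_0)^{-1}$. The same geometric sum gives a unit row $f$ with $fB=0$ and $|f(sI-A-D)|\le\varepsilon$. Integrating the derivative of $\exp(-st)fx(t)$ again yields (5.3). ∎

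The gap between (3.1) and (5.1) is thus a matter of speed. Without the wiring, information about a disturbance travels downstream by one link per step. With the wiring, a controller can act arbitrarily far ahead of it.

## 6. Case Study

Let $n\ge3$ and $\alpha\ge2$. Consider a single class consisting of the chain of amplifying delays

$$x^{(1)}(t+1)=u(t),\qquad x^{(k+1)}(t+1)=\alpha\,x^{(k)}(t),\quad1\le k<n .$$

Take $\Theta=\varkappa^2$, so that admissibility means $\|D\|\le\varkappa$.

**Exact thresholds.** On the rows with $vB=0$, the quadratic form $|v(I-\lambda A)|^2$ is given by a tridiagonal Toeplitz matrix of order $n-1$. With $z=\alpha|\lambda|$, its diagonal entries are $1+z^2$ and its off-diagonal entries have modulus $z$. Therefore

$$g(\lambda)^{-2}=1+z^2-2z\cos(\pi/n).$$

The minimum is $\sin^2(\pi/n)$, attained at $z=\cos(\pi/n)$. The minimum of $g(\lambda)^{-2}/|\lambda|^2$ is $\alpha^2\sin^2(\pi/n)$, attained at $z=1/\cos(\pi/n)\le\alpha$.

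**ISS small-gain design.** Consider the admissible cascade with one port per subsystem and $D_i=\varkappa I$. Suppose that a local feedback and a function $V\ge0$ with $V(0)=0$ satisfy

$$V(x(t+1))-V(x(t))\le-\kappa|x(t)|^2+\rho|w(t)|^2 .$$

The small-gain condition for this cascade requires $\rho<\kappa$. Start at rest and let $w$ be a unit impulse in the second coordinate. Then $x^{(n)}(n-1)=\varkappa\alpha^{n-2}$ for every input. Summing the dissipation inequality gives $\rho\ge\kappa\varkappa^2\alpha^{2(n-2)}$.

| Design | Tolerable coupling | $n=10$, $\alpha=2$ |
|---|---|---|
| ISS small gain (upper bound) | $\varkappa<\alpha^{-(n-2)}$ | $0.0039$ |
| Unknown topology (exact) | $\varkappa<\sin(\pi/n)$ | $0.309$ |
| Known topology (exact) | $\varkappa<\alpha\sin(\pi/n)$ | $0.618$ |

For fixed $\alpha$, the gap between the first two rows is exponential in $n$. For $n=3$, both gaps grow without bound with $\alpha$. A disturbance needs several steps to be amplified inside a subsystem, while a message crosses the subsystem in one step. Downstream controllers can therefore act before the amplified disturbance arrives, which an ISS gain does not record.

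## 7. Conclusion

For uniformly stabilizable discrete-time subsystems and given coupling bounds, condition (3.1) decides whether all admissible infinite networks can be stabilized without knowledge of their topology. The equivalence is global for linear subsystems and local for polynomial ones. When the condition holds, local controllers suffice, and they can be designed from sufficiently accurate data. When it fails, no deterministic causal controller serves all admissible wirings.

The sufficiency result does not cover global stabilization of general polynomial networks, for which Zaker et al. (2026a) give sufficient conditions in continuous time. We also provide no explicit bounds on the period, the register dimension or the required data accuracy, and the encoder of Lemma 3.4 may produce a large disturbance gain. Quantifying these costs, and finding the exact condition at a prescribed noise level, remain open.
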